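\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\lapl}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\innp}[1]{\langle #1\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Work}{Work}

\title{A Short Proof of the FISTA Work Bound for $\ell_1$-Regularized PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

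\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Fountoulakis and Mart\'inez-Rubio \cite{FM26} on the accelerated proximal-gradient method (FISTA) for $\ell_1$-regularized PageRank. With teleportation parameter $\alpha$, regularization $2\rho$, and spurious activations confined to a set $\B$, the theorem bounds the degree-weighted work to reach accuracy $\varepsilon$ by
$O\bigl((\rho\sqrt\alpha)^{-1}\log(\alpha/\varepsilon)+\sqrt{\vol(\B)}/(\rho\alpha^{3/2})\bigr)$.
The original proof compares the minimizers of two problems through complementarity slacks and two monotonicity results. We replace that comparison by one inner product, of the update equation with the degree-weighted sign vector of the new iterate. The only result we import is the textbook convergence rate of FISTA. A separate telescoping argument improves $\alpha^{3/2}$ to $\alpha^{3/4}$ and gives a bound that needs no confinement.
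\end{abstract}

\section{Introduction}

Personalized PageRank scores the nodes of a graph by their proximity to a seed distribution $s$. It is useful for local clustering because it can be approximated while reading only a small part of the graph \cite{ACL06}. Its variational form \cite{FRS19} makes this sparsity explicit. Given $\alpha\in(0,1]$ and $\rho>0$, one minimizes
\begin{equation}\label{eq:rppr}\tag{RPPR}
F_\rho(x):=\underbrace{\tfrac12\innp{x,Qx}-\innp{b,x}}_{f(x)}
\;+\;\underbrace{\alpha\rho\norm{D^{1/2}x}_1}_{g_\rho(x)},
\qquad b:=\alpha D^{-1/2}s,
\end{equation}
with degree matrix $D$ and a shifted Laplacian $Q$ (Section~\ref{sec:prelim}). A gradient evaluation at $x$ costs the volume of $\supp(x)$, that is, the sum of the degrees in this set. At the minimizer the volume is at most $1/\rho$.

\medskip\noindent\textbf{Motivation.}
FISTA converges in $O(\alpha^{-1/2}\log(\alpha/\varepsilon))$ iterations, but its iterates can leave the optimal support, so this count does not determine its cost. The main result of Fountoulakis and Mart\'inez-Rubio \cite[Theorem~4.3]{FM26} bounds the extra cost. Their proof asks \emph{which} nodes are easy to activate, and locates them in the optimal support of a less regularized problem. The work depends only on the total volume of the active nodes, and we estimate that volume directly.

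\medskip\noindent\textbf{Every iterate is a minimizer.}
If a proximal-gradient step takes $y$ to $x$, then $x$ is the exact minimizer of \eqref{eq:rppr} with $b$ replaced by $b+(I-Q)(y-x)$. The mass count behind the bound $1/\rho$ therefore applies to every iterate, once it is written so as to allow both signs. It acquires an error term controlled by $\norm{y-x}_2$, and along FISTA these errors are dominated by a geometric series.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textit{A one-lemma proof of the work bound.} Lemma~\ref{lem:volume} bounds the support volume after a proximal-gradient step from an arbitrary point. Summing it gives the full theorem of \cite{FM26}, with explicit constants and for any seed distribution (Theorem~\ref{thm:work}).
\item \textit{Stronger bounds from the same lemma.} A more careful summation improves the overhead to $\sqrt{\vol(\B)}/(\rho\alpha^{3/4})$, and gives overhead $O(1/(\alpha\rho^2))$ on every graph (Proposition~\ref{prop:sharper}). Neither bound needs over-regularization. The proof of Theorem~\ref{thm:work} does not use this part.
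\end{itemize}

\section{Related work}

The push method of Andersen, Chung and Lang \cite{ACL06} pays for each neighborhood scan with probability mass. Fountoulakis et al.\ \cite{FRS19} used a mass count to prove the volume bound $1/\rho$ for the minimizer of \eqref{eq:rppr}, and obtained work $\widetilde O((\alpha\rho)^{-1})$ for the non-accelerated method ISTA.

\medskip\noindent\textbf{Acceleration for local PageRank.}
Fountoulakis and Yang \cite{FY22} asked for an algorithm with work $\widetilde O((\rho\sqrt\alpha)^{-1})$. Cui, Wei and Yang \cite{CWY26} achieved this with a randomized active-set method, and Zhou \cite{Zho26} with a deterministic continuation method. Those guarantees concern algorithms other than standard FISTA. For FISTA itself, the only proof of Theorem~\ref{thm:work} that we know is the original one \cite{FM26}, which relies on the monotonicity of the regularization path \cite{HFM21}. Zhou \cite[Lemma~6]{Zho26} gives concise proofs of two of its inputs, path monotonicity and the volume bound at the minimizer.

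\medskip\noindent\textbf{Support estimates.}
Pairing a Laplacian equation with the sign of its solution is a classical device, associated with Kato's inequality \cite{Kat72}. Caflisch, Osher, Schaeffer and Tran \cite[Section~3.3]{COST13} bound the support size for an $L^1$-penalized elliptic equation by integrating the equation over the support. Lemma~\ref{lem:volume} is a graph analogue of their estimate and a perturbed form of \cite[Theorem~2]{FRS19}. Our contribution is to apply it to the accelerated iterates, which makes the slack analysis unnecessary. For sparse least squares, Xiao and Zhang \cite{XZ13} bound the support of a proximal step by a different argument that splits the threshold into parts.

\medskip\noindent\textbf{Energy inequalities.}
Appendix~\ref{app:sharper} uses the familiar energy of inertial methods, the objective plus half the squared step; see, e.g., \cite{CD15}. We measure the step in the seminorm of $I-Q$, as in the surrogate functionals of Daubechies, Defrise and De Mol \cite{DDD04}.

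\section{Preliminaries and notation}\label{sec:prelim}

The graph is undirected and unweighted, with nodes $[n]$, edge set $E$, adjacency matrix $A$, and degrees $d_i\ge1$. We write $\vol(S):=\sum_{i\in S}d_i$ and set $\sign(0):=0$. The seed satisfies $s\ge0$ and $\sum_is_i=1$, which includes the single-node seeds of \cite{FM26}. Put
\[
\lapl:=D^{-1/2}(D-A)D^{-1/2},\qquad Q:=\alpha I+\tfrac{1-\alpha}{2}\lapl,\qquad M:=I-Q.
\]
Since $0\preccurlyeq\lapl\preccurlyeq2I$, we have $\alpha I\preccurlyeq Q\preccurlyeq I$ and $0\preccurlyeq M\preccurlyeq I$. In particular $F_\rho$ has a unique minimizer $x^\star(\rho)$.

\subsection{The FISTA algorithm}

The proximal-gradient map with unit step is $T_\rho(y):=\prox_{g_\rho}(y-\nabla f(y))$, and $x^\star(\rho)$ is its fixed point. In coordinates it is the soft threshold
\begin{equation}\label{eq:soft}
T_\rho(y)_i=\sign(u_i)\max\bigl\{|u_i|-\alpha\rho\sqrt{d_i},\,0\bigr\},\qquad u:=My+b.
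\end{equation}
FISTA on $F_\rho$ \cite{BT09,Bec17} starts from $x_{-1}=x_0=0$ and sets, for $k\ge0$,
\begin{equation}\label{eq:fista}\tag{FISTA}
y_k=x_k+\beta(x_k-x_{k-1}),\qquad x_{k+1}=T_\rho(y_k),\qquad\beta:=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.
\end{equation}
For a given run, $x^\star$ denotes the minimizer of the objective on which it is run, $\Delta_k$ is the objective gap at $x_k$, and $V_k:=\vol(\supp(x_k))$. Let $q:=1-\sqrt\alpha$.

\begin{fact}[{\cite[Section~10.7.7]{Bec17}}]\label{fact:rate}
On the sum of a $1$-smooth, $\alpha$-strongly convex function and a proper closed convex function, FISTA with unit step and the above momentum satisfies
$\Delta_k\le q^k\bigl(\Delta_0+\frac\alpha2\norm{x_0-x^\star}_2^2\bigr)$ for all $k\ge0$.
\end{fact}

As $\norm b_2\le\alpha$, we have $F_\rho(x)\ge\frac\alpha2\norm x_2^2-\alpha\norm x_2\ge-\frac\alpha2$, and hence $\Delta_0\le\alpha/2$. For every regularization level, strong convexity and Fact~\ref{fact:rate} then give
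\begin{equation}\label{eq:rate}
\tfrac\alpha2\norm{x_k-x^\star}_2^2\le\Delta_k\le2\Delta_0q^k\le\alpha q^k .
\end{equation}
If $\varepsilon\ge\alpha/2$, then $x_0$ is already $\varepsilon$-accurate and no work is needed. We thus assume $0<\varepsilon<\alpha/2$. By \eqref{eq:rate}, the gap is at most $\varepsilon$ after $N_\varepsilon:=\lceil\alpha^{-1/2}\log(\alpha/\varepsilon)\rceil=O(\alpha^{-1/2}\log(\alpha/\varepsilon))$ iterations.

\begin{definition}[\cite{FM26}]
The degree-weighted work of the first $N$ iterations is
\[
\Work(N):=\sum_{k=0}^{N-1}\bigl(\vol(\supp(y_k))+\vol(\supp(x_{k+1}))\bigr).
\]
\end{definition}

Because $\supp(y_k)\subseteq\supp(x_k)\cup\supp(x_{k-1})$, it suffices to bound the volumes $V_k$:
\begin{equation}\label{eq:work}
\Work(N)\le3\sum_{k=0}^{N-1}V_{k+1}.
\end{equation}

\section{FISTA's work analysis via sign vectors}

We first bound the volume produced by one step and then sum over the run. Both proofs are in Appendix~\ref{app:proofs}.

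\subsection{Support volume after one step}

The following lemma makes no assumption on the signs or the support of the starting point. This is what allows us to use it at an extrapolated point.

\begin{lemma}\label{lem:volume}
Let $\rho>0$ and $y\in\R^n$. Put $x:=T_\rho(y)$, $\xi:=M(y-x)$ and $V:=\vol(\supp(x))$. Then
\begin{equation}\label{eq:volume}
V\le\frac1\rho+\sqrt V\,\frac{\norm\xi_2}{\alpha\rho},
\qquad\text{and consequently}\qquad
V\le\frac2\rho+\Bigl(\frac{\norm\xi_2}{\alpha\rho}\Bigr)^2 .
\end{equation}
\end{lemma}

At $y=x^\star(\rho)$ we have $\xi=0$, so the first inequality contains the known bound $\vol(\supp(x^\star(\rho)))\le1/\rho$.

\subsection{Work bound under confinement}

We can now state the theorem of Fountoulakis and Mart\'inez-Rubio, with explicit constants.

\begin{theorem}[{\cite[Theorem~4.3]{FM26}}]\label{thm:work}
Run \eqref{eq:fista} on $F_{2\rho}$ and let $S_A:=\supp(x^\star(\rho))$. Suppose that $\supp(x_{k+1})\setminus S_A\subseteq\B$ for all $k\ge0$. Then, for every $N\ge0$,
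\[
\Work(N)\le\frac{3N}{\rho}+\frac{18\sqrt{\vol(\B)}}{\rho\alpha^{3/2}} .
\]
In particular, $F_{2\rho}(x_{N_\varepsilon})-F_{2\rho}(x^\star(2\rho))\le\varepsilon$ and
\[
\Work(N_\varepsilon)=O\left(\frac1{\rho\sqrt\alpha}\log\Bigl(\frac\alpha\varepsilon\Bigr)+\frac{\sqrt{\vol(\B)}}{\rho\alpha^{3/2}}\right).
\]
\end{theorem}

The square root comes from a geometric mean. The excess of $V_{k+1}$ over $1/\rho$ is at most $\vol(\B)$ by hypothesis, and at most $\norm{y_k-x_{k+1}}_2^2/(2\alpha\rho)^2$ by the lemma. The geometric mean of these two bounds is linear in the step length, and the step lengths sum to $O(\alpha^{-1/2})$.

\begin{remark}[Comparison with the original proof]
Both proofs use \eqref{eq:rate} and end with a geometric series. To reach that series, \cite{FM26} imports path monotonicity, the nonnegativity and signed optimality conditions of the minimizer, and its volume bound. It then proves that the proximal-gradient map preserves order (Lemma~A.5 there), that nodes of small slack lie in $S_A$ (Lemma~4.2), and that an activation forces a deviation exceeding the slack (Lemma~4.1). Our Lemma~\ref{lem:volume} replaces all of these, and its proof uses none of them.
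\end{remark}

\subsection{A smaller overhead, and a bound without confinement}

The proof of Theorem~\ref{thm:work} uses nothing about $S_A$ except its volume, and it bounds step lengths by distances to the minimizer. Charging the steps to the decrease of the objective gives more, as we show in Appendix~\ref{app:sharper}.

\begin{proposition}\label{prop:sharper}
Run \eqref{eq:fista} on $F_\rho$ and let $N\ge0$.
\begin{enumerate}[label=(\roman*)]
\item On every graph, $\Work(N)\le 6N/\rho+3/(\alpha\rho^2)$.
\item If $\supp(x_k)\subseteq S\cup\B$ for all $k$, where $\vol(S)\le2/\rho$, then $\Work(N)\le 6N/\rho+9\sqrt{\vol(\B)}/(\rho\alpha^{3/4})$.
\end{enumerate}
\end{proposition}

The choice $S=\supp(x^\star(\rho))$ in (ii) shows that over-regularization can be dropped. Applying (ii) at level $2\rho$ with $S=S_A$ improves $\alpha^{3/2}$ to $\alpha^{3/4}$ in Theorem~\ref{thm:work}.

\section{Conclusion, limitations and future work}

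The work bound for FISTA follows from applying to each iterate the argument that makes the minimizer sparse. We have not revisited two other parts of \cite{FM26}, the sufficient conditions for confinement and the star-graph lower bound, on which the work theorem does not depend. We do not know whether the overheads in Proposition~\ref{prop:sharper} are tight. Deciding this would be a step toward the exact worst-case work of standard FISTA.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:volume}]
Let $\sigma_i:=\sqrt{d_i}\,\sign(x_i)$, so that $\norm\sigma_2^2=V$. For $i\in\supp(x)$, the update \eqref{eq:soft} reads
\[
\alpha\rho\,\sigma_i=(My+b-x)_i=(b+\xi-Qx)_i .
\]
Multiplying by $\sigma_i$ and summing gives
\[
\alpha\rho V=\innp{\sigma,b}+\innp{\sigma,\xi}-\innp{\sigma,Qx}.
\]
Here $\innp{\sigma,b}=\alpha\sum_is_i\sign(x_i)\le\alpha$ and $\innp{\sigma,\xi}\le\sqrt V\norm\xi_2$. With $h:=D^{-1/2}x$, we also have
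\[
\innp{\sigma,Qx}=\alpha\sum_id_i|h_i|+\frac{1-\alpha}2\sum_{\{i,j\}\in E}\bigl(\sign(h_i)-\sign(h_j)\bigr)(h_i-h_j)\ge0,
\]
because $\sign$ is nondecreasing. This proves the first inequality in \eqref{eq:volume}. The second follows from $\sqrt V\,t\le(V+t^2)/2$ with $t=\norm\xi_2/(\alpha\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:work}]
Lemma~\ref{lem:volume} at $y=x^\star(\rho)$ gives $\vol(S_A)\le1/\rho$, so $V_{k+1}\le1/\rho+\vol(\B)$ by hypothesis. Apply the lemma again, at level $2\rho$ and $y=y_k$. Since $\norm M_2\le1$ and $\min\{a,c\}\le\sqrt{ac}$ for $a,c\ge0$,
\begin{equation}\label{eq:excess}
V_{k+1}-\frac1\rho
\le\min\left\{\vol(\B),\ \frac{\norm{y_k-x_{k+1}}_2^2}{(2\alpha\rho)^2}\right\}
\le\frac{\sqrt{\vol(\B)}}{2\alpha\rho}\,\norm{y_k-x_{k+1}}_2 .
\end{equation}
Now $y_k-x_{k+1}=\beta(x_k-x_{k-1})-(x_{k+1}-x_k)$, with $0\le\beta\le1$ and $x_{-1}=x_0$. By the triangle inequality, \eqref{eq:rate}, and $\sqrt q\le1-\sqrt\alpha/2$,
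\[
\sum_{k\ge0}\norm{y_k-x_{k+1}}_2
\le2\sum_{k\ge0}\norm{x_{k+1}-x_k}_2
\le4\sum_{k\ge0}\norm{x_k-x^\star}_2
\le\frac{4\sqrt2}{1-\sqrt q}\le\frac{12}{\sqrt\alpha}.
\]
Summing \eqref{eq:excess} over $0\le k<N$ and using \eqref{eq:work} gives the first claim. Taking $N=N_\varepsilon$ gives the second.
\end{proof}

\section{Sharper bounds by telescoping}\label{app:sharper}

\begin{proof}[Proof of Proposition~\ref{prop:sharper}]
Write $\norm z_M^2:=\innp{z,Mz}$, and put
\[
p_k:=x_k-x_{k-1},\qquad z_k:=y_k-x_{k+1}=\beta p_k-p_{k+1},\qquad\xi_k:=Mz_k .
\]
The optimality condition of the proximal step is $My_k+b-x_{k+1}\in\partial g_\rho(x_{k+1})$. Adding $\nabla f(x_{k+1})=Qx_{k+1}-b$ shows that $\xi_k\in\partial F_\rho(x_{k+1})$. By convexity, and by expanding $\norm{z_k+p_{k+1}}_M^2=\beta^2\norm{p_k}_M^2$,
\[
2(\Delta_k-\Delta_{k+1})\ge-2\innp{Mz_k,p_{k+1}}=\norm{z_k}_M^2+\norm{p_{k+1}}_M^2-\beta^2\norm{p_k}_M^2 .
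\]
Since $M^2\preccurlyeq M$, we conclude that
\begin{equation}\label{eq:energy}
\norm{\xi_k}_2^2\le2(\Delta_k-\Delta_{k+1})+\beta^2\norm{p_k}_M^2-\norm{p_{k+1}}_M^2 .
\end{equation}

\emph{Part (i).} As $p_0=0$ and $\beta^2\le1$, summing \eqref{eq:energy} gives $\sum_{k\ge0}\norm{\xi_k}_2^2\le2\Delta_0\le\alpha$. Lemma~\ref{lem:volume} then gives $\sum_{k=0}^{N-1}V_{k+1}\le2N/\rho+1/(\alpha\rho^2)$, and \eqref{eq:work} proves the claim.

\emph{Part (ii).} Let $\tau:=1+\sqrt\alpha/2$, so that $\tau\beta^2\le\tau q\le1-\sqrt\alpha/2$. Multiply \eqref{eq:energy} by $\tau^k$ and sum over $0\le k<K$. Each $\norm{p_k}_M^2$ with $k\ge1$ receives a nonpositive coefficient, and so does $\Delta_K$. Hence, by \eqref{eq:rate},
\[
\sum_{k=0}^{K-1}\tau^k\norm{\xi_k}_2^2
\le2\Delta_0+2(\tau-1)\sum_{k\ge1}\tau^{k-1}\Delta_k
\le\alpha+\sqrt\alpha\,\frac{\alpha q}{1-\tau q}\le3\alpha
\]
for every $K\ge1$. Since $\sum_{k\ge0}\tau^{-k}=1+2/\sqrt\alpha\le3/\sqrt\alpha$, Cauchy--Schwarz yields $\sum_{k\ge0}\norm{\xi_k}_2\le3\alpha^{1/4}$. As in \eqref{eq:excess}, the hypothesis and Lemma~\ref{lem:volume} give
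\[
V_{k+1}-\frac2\rho\le\min\left\{\vol(\B),\ \frac{\norm{\xi_k}_2^2}{(\alpha\rho)^2}\right\}\le\frac{\sqrt{\vol(\B)}}{\alpha\rho}\,\norm{\xi_k}_2 .
\]
Summing over $0\le k<N$ and using \eqref{eq:work} completes the proof.
\end{proof}

\end{document}
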